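# Lower Bounds for Nearest-Point Rounding in the Generalized Lax Formula, with Sharp Generic Orders in Dimensions Two to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lax formula of Lee and Tomlin produces a relaxed trajectory, which must be converted into an admissible control. To avoid switching inside a time step $h$, they suggest choosing the control whose next state is nearest to that trajectory, and they leave the analysis of this rule open. A standard argument bounds its error by $O(h^{1/2})$. This paper studies how far that bound can be improved for dynamics $M(s)x+\varphi(a)$ in $\mathbb R^n$, where $\varphi$ is smooth on a compact manifold without boundary. If $M=0$ and $D\varphi$ has rank at least $n-1$, there is a dichotomy. Either the velocity set contains the boundary of its convex hull and the error is $O(h)$, or one fixed problem has error at least $ch^{2/3}$ on every uniform grid. For generic $\varphi$, the worst-case error over relaxed trajectories is $O(h^{2/3})$ when $n=2,3$ and $O(h^{4/7})$ when $n=4$. Both exponents are attained on open sets of systems. For every $n\ge4$, we construct an open set of hybrid systems with worst-case error at least $ch^{p/(2p-1)}$, where $p=2\lfloor n/2\rfloor$. Hence no order above $1/2$ holds generically in all dimensions.

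## I. Introduction

The generalized Lax formula [1] replaces the velocity set of a state-constrained optimal control problem by its convex hull. For dynamics $M(s)x+\varphi(s,a)$, and under convexity conditions in the state, its temporal discretization is a convex program. The solution may use velocities that no control produces. Algorithm 1 of [1] realizes these velocities by switching among several controls inside each time step.

At the end of their Section III, Lee and Tomlin offer two rules that use only one control per step. The first takes the control of largest weight in a convex decomposition. The second, which we call *nearest-point rounding*, takes the control that brings the next state closest to the relaxed trajectory. They give no proof for either rule and name their validation as ongoing work.

One control per step is known to be enough if it is chosen well. For Lipschitz differential inclusions with non-convex values, Grammel [2] obtained Euler approximations of order $1/2$, and Sandberg [3], [4] obtained order one. For finitely many controls, sum-up rounding also has order one [5]. These results do not give order one for the nearest-point rule.

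In digital printing, the nearest-point rule is called error diffusion. Adler et al. [6] proved that its accumulated error is bounded when the outputs are the vertices of a polytope, which corresponds to order one. Tresser [7] and Bernstein, Bouman and Le Boudec [8] extended this to certain varying sets whose convex hulls are polytopes with finitely many face normals. The perceptron cycling theorem [9] is a related boundedness result. For general compact sets, the averaging argument of Maurey, Jones and Barron [10] gives order $1/2$. To our knowledge, the order for curved velocity sets, which arise when the control enters nonlinearly, has not been determined.

### A. Contribution

We consider dynamics $M(s)x+\varphi(a)$, with $\varphi$ smooth on a compact manifold without boundary. All lower bounds use $M=0$. The contributions are:

1. a lower bound $ch^{2/3}$ for a fixed problem, whenever $D\varphi$ has rank at least $n-1$ and the velocity set omits a boundary point of its convex hull;
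2. for each $n\ge4$, an open set of systems whose worst-case error over relaxed trajectories is at least $ch^{p/(2p-1)}$, where $p=2\lfloor n/2\rfloor$;
3. matching upper bounds for generic $\varphi$ in dimensions $2$, $3$ and $4$; and
4. one algebraic system in $\mathbb R^3$ whose worst-case order is exactly $1/2$.

The upper bounds use a Lyapunov function that ranks supporting directions by their number of contact points. Inductions over subspaces or faces in this spirit appear in [6], [9]. The description of generic contact points is classical [11], [12].

### B. Organization

Section II states the rounding problem. Section III presents the lower bounds, and Section IV presents the upper bounds. Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may depend on the system and change between lines, but do not depend on $h$.

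## II. Rounding Problem for the Generalized Lax Formula

Let $h=1/K$ and $t_k=kh$. Let $A$ be a compact control set, and let $f(s,x,a)$ be continuous. A *reference* is a sequence satisfying the dynamics of the discretized Lax formula:
$$
\mathrm x_*[k+1]\in \mathrm x_*[k]+h\,\mathrm{Conv}\,f(t_k,\mathrm x_*[k],A).
$$
Nearest-point rounding starts from $\mathrm x[0]=\mathrm x_*[0]$ and sets
$$
\begin{aligned}
\alpha[k]&\in\arg\min_{a\in A}\|\mathrm x[k]+hf(t_k,\mathrm x[k],a)-\mathrm x_*[k+1]\|,\\
\mathrm x[k+1]&=\mathrm x[k]+hf(t_k,\mathrm x[k],\alpha[k]).
\end{aligned}\tag{1}
$$
Its worst-case error is
$$
E(h):=\sup\ \max_{0\le k\le K}\|\mathrm x_*[k]-\mathrm x[k]\|,
$$
where the supremum is over all references and all choices of minimizers. Our lower bounds hold however ties are broken.

Every reference solves an instance of the discretized formula. Let $\bar{\mathrm x}$ be its piecewise linear interpolant. Take zero stage cost, terminal cost $\|x-\bar{\mathrm x}(1)\|$, and state constraint $\|x-\bar{\mathrm x}(s)\|\le0$. These data are convex in $x$, and $\mathrm x_*$ is the unique optimal state sequence. The tracking error is then the constraint violation, and at $k=K$ it is the excess cost.

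We first record what the standard averaging argument [10] gives.

**Lemma 1.** *Suppose $f$ is $L_f$-Lipschitz in $x$ and the sets $f(t_k,\mathrm x[k],A)$ have diameter at most $D$. Then $\|\mathrm x_*[k]-\mathrm x[k]\|\le D\exp(L_f)\,h^{1/2}$ for all $k\le K$.*

**Proof.** Write the reference velocity as a convex combination $\sum_i\gamma_if(t_k,\mathrm x_*[k],a_i)$. The minimal squared distance in (1) is at most its mean when $a_i$ is drawn with probability $\gamma_i$. Separating mean and variance gives
$$
\|\mathrm x_*[k+1]-\mathrm x[k+1]\|^2\le(1+hL_f)^2\|\mathrm x_*[k]-\mathrm x[k]\|^2+h^2D^2 .
$$
Iteration proves the claim. ∎

**Remark 1.** The largest-weight rule of [1] need not converge. Take $f=a$, $A=\{-1,1\}$ and reference velocity $1/3$. The control $1$ has weight $2/3$ and is always selected, so the terminal error is $2/3$ for every $h$.

In the rest of the paper, we assume the following.

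**Assumption 1 (Smooth control sets).**

1. $f(s,x,a)=M(s)x+\varphi(a)$, where $x\in\mathbb R^n$, $n\ge2$, and $M$ is Lipschitz;
2. $A$ is a compact smooth manifold without boundary, whose components may have different dimensions, including zero;
3. $\varphi\in C^\infty(A,\mathbb R^n)$.

Define
$$
S:=\varphi(A),\qquad P:=\mathrm{Conv}\,S,\qquad e_k:=(\mathrm x_*[k]-\mathrm x[k])/h .
$$
A reference has velocities $M(t_k)\mathrm x_*[k]+b_k$ with arbitrary $b_k\in P$. Rule (1) becomes
$$
e_0=0,\qquad \tilde e_k=(I+hM(t_k))e_k,\qquad e_{k+1}=\tilde e_k+b_k-v_k,\tag{2}
$$
where $v_k=\varphi(\alpha[k])$ is a point of $S$ nearest to $\tilde e_k+b_k$. Expanding the squared distances shows that $e=e_{k+1}$ and $a=\alpha[k]$ satisfy
$$
e\cdot(\varphi(a')-\varphi(a))\le\tfrac12\|\varphi(a')-\varphi(a)\|^2\quad\text{for all }a'\in A.\tag{3}
$$
Since $A$ has no boundary, we also have
$$
D\varphi(\alpha[k])^{\mathsf T}e_{k+1}=0.\tag{4}
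$$
We fix a Riemannian metric on $A$. Distances in $A$ are truncated at $1$, and points in different components have distance $1$.

## III. Lower Bounds for Nearest-Point Rounding

This section gives two lower bounds. The first applies to a constant reference velocity. The second is stronger in high dimension and uses a varying reference velocity.

### A. A dichotomy between order one and order at most two-thirds

**Theorem 1 (Dichotomy).** *Suppose Assumption 1 holds.*

1. *If $\partial P\subset S$, then $E(h)\le Ch$.*
2. *Suppose $M=0$ and $\operatorname{rank}D\varphi(a)\ge n-1$ for all $a\in A$. Let $b\in\partial P\setminus S$, and let $u$ be an outer unit normal of $P$ at $b$. For the reference $b_k\equiv b$ and every $K\ge1$,*
$$
u\cdot(\mathrm x_*[K]-\mathrm x[K])\ge ch^{2/3}.
$$

**Proof.** (i) Let $y=\tilde e_k+b_k$. If $y\in P$, then $\|e_{k+1}\|\le\operatorname{diam}P$. Otherwise the point of $P$ nearest to $y$ belongs to $\partial P\subset S$, so $\|e_{k+1}\|\le\|y-b_k\|=\|\tilde e_k\|$. By induction, $\|e_k\|\le\exp(\sup_s\|M(s)\|)\operatorname{diam}P$.

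(ii) The function $F(a):=u\cdot(b-\varphi(a))$ is smooth and nonnegative. Taylor's formula along a geodesic in the direction $-\nabla F$ gives the classical inequality
$$
\|D\varphi(a)^{\mathsf T}u\|^2=\|\nabla F(a)\|^2\le CF(a).
$$
Let $\Pi$ be the orthogonal projection onto $u^\perp$, and put $F_k=F(\alpha[k])$.

If $e_{k+1}\ne0$, then (4) and the rank assumption show that $e_{k+1}$ spans the kernel of $D\varphi(\alpha[k])^{\mathsf T}$. By compactness, the $(n-1)$-th singular value of $D\varphi$ is bounded below. Hence the sine of the angle between $u$ and $e_{k+1}$ is at most $C\|D\varphi(\alpha[k])^{\mathsf T}u\|$. For every $k$, we obtain
$$
\|\Pi e_{k+1}\|^2\le C_0F_k\|e_{k+1}\|^2.\tag{5}
$$

Set $G:=u\cdot e_K=\sum_{k<K}F_k$. Then $0\le u\cdot e_k\le G$ for all $k\le K$. If $C_0F_k\le1/2$, then (5) gives $\|e_{k+1}\|\le\sqrt2\,G$. There are at most $2C_0G$ other indices, and each step changes $e_k$ by at most $\operatorname{diam}P$. Therefore $\|e_k\|\le CG$ for all $k\le K$.

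Let $\delta=\operatorname{dist}(b,S)>0$. Using (5) again,
$$
\begin{aligned}
K\delta^2\le\sum_{k<K}\|b-v_k\|^2
&=\sum_{k<K}F_k^2+\sum_{k<K}\|\Pi e_{k+1}-\Pi e_k\|^2\\
&\le G^2+4\sum_{k<K}\|\Pi e_{k+1}\|^2\le G^2+CG^3 .
\end{aligned}
$$
Thus $G\ge cK^{1/3}$. Multiplying by $h$ completes the proof. ∎

**Remark 2.**

1. The rank assumption holds for every immersed closed curve in the plane and every immersed closed hypersurface. No genericity is needed.
2. The reference in the second part is a straight line independent of $h$. The lower bound therefore applies to the cost and the constraint violation of one fixed problem.
3. By [4], another control on the same grid tracks this line to $O(h)$. The loss is caused by the rounding rule.

### B. Lower bounds that persist under perturbation

In higher dimension, a supporting hyperplane can touch a curve to high order, and such a contact can survive every small perturbation. This lowers the order further.

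**Theorem 2 (Open sets of slowly converging systems).** *Let $n\ge4$, $p=2\lfloor n/2\rfloor$ and $M=0$. Let $A$ be the disjoint union of a circle and two points. There is a nonempty open subset of $C^\infty(A,\mathbb R^n)$ in which every $\varphi$ admits a sequence $(b_k)_{k\ge0}$ in $P$ such that*
$$
\|\mathrm x_*[K]-\mathrm x[K]\|\ge c\,h^{p/(2p-1)}
$$
*for all sufficiently large $K$.*

**Proof.** See Appendix A.

**Remark 3.** The velocity $b_k$ is used at time $kh$, so this reference depends on the grid. Theorem 2 is a lower bound for the worst-case error $E(h)$.

## IV. Convergence Analysis for Generic Control Sets

This section shows that the exponents $2/3$ and $4/7$ of Section III are exact for generic systems in low dimension.

### A. Conditions on the contact points

**Condition 1 (Quadratic and quartic contact).** For every unit vector $u_0$, the function $u_0\cdot\varphi$ has finitely many global maximizers $a_1,\dots,a_m$, and the following hold.

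1. For unit vectors $u$ near $u_0$, there are coordinates near each $a_i$, smooth in $u$ and centered at $a_i$ when $u=u_0$, in which either
$$
u\cdot\varphi=\lambda_i(u)-\|z\|^2\tag{6}
$$
or
$$
u\cdot\varphi=\lambda_i(u)-y^4-\mu_i(u)y^2-\nu_i(u)y-\|z\|^2 .\tag{7}
$$
Here $y$ is scalar, $z$ may be absent, the coefficients are smooth, and $\mu_i(u_0)=\nu_i(u_0)=0$. We call $a_i$ *quadratic* in case (6) and *quartic* in case (7).
2. The functions $\lambda_i-\lambda_1$ for $i\ge2$, together with all $\mu_i$ and $\nu_i$, have independent differentials on the unit sphere at $u_0$.

**Condition 2 (Isolated quartic contact).** Condition 1 holds, and whenever $u_0\cdot\varphi$ has a quartic global maximizer, it has no other global maximizer.

If $m_4$ of the $m$ maximizers are quartic, the independence in Condition 1 implies
$$
m-1+2m_4\le n-1.\tag{8}
$$

The next lemma is part of the classical theory of convex hulls and maximum functions [11], [12]. We include a proof for our setting. *Generic* means belonging to a residual subset of $C^\infty(A,\mathbb R^n)$.

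**Lemma 2.** *Let $A$ be as in Assumption 1. A generic $\varphi$ satisfies Condition 1 if $n\le4$, and Condition 2 if $n\le3$.*

**Proof.** See Appendix B.

### B. Upper bounds

Suppose Condition 1 holds, and let $\sigma(\theta):=\max_a\theta\cdot\varphi(a)$. For $\theta\ne0$, define:

- $N(\theta)$, the number of global maximizers of $\theta\cdot\varphi$, where a maximizer with singular Hessian is counted twice;
- $\Delta(\theta)\le1$, the diameter of the set of these maximizers in $A$.

A chart (7) that contains a global maximizer contributes $2$ to $N$ if $\nu_i=0$ and $\mu_i\le0$, and contributes $1$ otherwise. Hence $N$ is upper semicontinuous, and $N\le m+m_4\le n$ by (8). By compactness of $A$, the function $\Delta$ is also upper semicontinuous.

Set $\gamma=1$ if Condition 2 holds, and $\gamma=1/3$ otherwise. Lemma 3 states that the selected control is almost optimal for $\theta$, unless a nearby direction has more contact points.

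**Lemma 3.** *Suppose Assumption 1 and Condition 1 hold. For every $D\ge0$, there is $D'=D'(D)\ge1$ with the following property. If $e$ and $a$ satisfy (3), $\|\theta\|\ge D'$, and $\|e-\theta\|\le D\Delta(\theta)$, then at least one of these statements holds:*

1. $\sigma(\theta)-\theta\cdot\varphi(a)\le D'\|\theta\|^{-\gamma}$;
2. *there is $\theta'\ne0$ with $N(\theta')>N(\theta)$, $\Delta(\theta')>0$, and*
$$
\max\{\|e-\theta'\|,\ \Delta(\theta)\}\le D'\Delta(\theta').
$$

**Proof.** See Appendix C.

**Theorem 3 (Upper bounds).** *Suppose Assumption 1 holds, with any $n\ge2$. Under Condition 1, $E(h)\le Ch^{4/7}$. Under Condition 2, $E(h)\le Ch^{2/3}$.*

**Proof.** **Step 1.** Set $\rho_1=0$ and $\rho_{j+1}=2D'(\rho_j)(1+\rho_j)$. Define
$$
\chi(\theta):=\rho_{N(\theta)}^2\Delta(\theta)^2\quad(\theta\ne0),\qquad\chi(0):=\rho_n^2,
$$
and
$$
\Psi(e):=\max_{\theta\in\mathbb R^n}\big\{2e\cdot\theta-\|\theta\|^2+\chi(\theta)\big\}
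=\|e\|^2+\max_\theta\big\{\chi(\theta)-\|e-\theta\|^2\big\}.
$$
The maximum exists because $\chi$ is bounded and upper semicontinuous. Moreover, $\|e\|^2\le\Psi(e)\le\|e\|^2+\rho_n^2$. A maximizer $\theta$ for $e$ satisfies
$$
\|e-\theta\|^2\le\chi(\theta),\qquad \Psi(e)-\Psi(e')\le2\theta\cdot(e-e')\quad\text{for all }e'.\tag{9}
$$

**Step 2.** Let $\theta$ be a maximizer for $e=e_{k+1}$. First suppose $\|\theta\|\ge\max_{j\le n}D'(\rho_j)$. Put $j=N(\theta)$ and $D'=D'(\rho_j)$. By (9), Lemma 3 applies with $D=\rho_j$ and $a=\alpha[k]$. Its second alternative would give
$$
\chi(\theta')-\|e-\theta'\|^2\ge(\rho_{j+1}^2-D'^2)\Delta(\theta')^2>\rho_j^2D'^2\Delta(\theta')^2\ge\chi(\theta),
$$
which contradicts the maximality of $\theta$. So the first alternative holds. Since $b_k\in P$, (2) and (9) give
$$
\Psi(e_{k+1})-\Psi(\tilde e_k)\le2\theta\cdot(b_k-v_k)\le2\big(\sigma(\theta)-\theta\cdot v_k\big)\le C(1+\|e_{k+1}\|)^{-\gamma}.\tag{10}
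$$
For smaller $\|\theta\|$, both $\theta$ and $e_{k+1}$ are bounded, so (10) holds after increasing $C$.

**Step 3.** Applying (9) at $\tilde e_k$ gives $\Psi(\tilde e_k)-\Psi(e_k)\le Ch(1+\|e_k\|^2)$. Thus $X_k:=1+\Psi(e_k)$ satisfies
$$
X_{k+1}\le(1+Ch)X_k+CX_{k+1}^{-\gamma/2}.
$$
Let $Y=X_0K^{2/(2+\gamma)}$. If $X_k>Y$, iterate this inequality from the last earlier index at which $X\le Y$. This gives
$$
X_k\le C\big(Y+KY^{-\gamma/2}\big)\le CK^{2/(2+\gamma)}.
$$
Hence $h\|e_k\|\le Ch^{(1+\gamma)/(2+\gamma)}$ for all $k\le K$. The exponent is $4/7$ for $\gamma=1/3$ and $2/3$ for $\gamma=1$. ∎

### C. Comparison of convergence orders

**Corollary 1 (Sharp generic orders).** *Let $\omega_2=\omega_3=2/3$ and $\omega_4=4/7$. Suppose Assumption 1 holds with $n\in\{2,3,4\}$. For every $A$, generic $\varphi$, and every $M$, we have $E(h)\le Ch^{\omega_n}$. For a suitable $A$ and $M=0$, there is a nonempty open set of $\varphi$ for which $E(h)\ge ch^{\omega_n}$ for all small $h$.*

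**Proof.** Lemma 2 and Theorem 3 give the upper bounds. Theorem 2 gives the lower bound for $n=4$.

For $n=2,3$, let $\varphi$ embed two spheres of dimension $n-1$ as disjoint unit spheres. The midpoint of a common outer tangent segment lies in $\partial P\setminus S$. The rank assumption and the property $\partial P\not\subset S$ persist under $C^1$-small perturbations, so Theorem 1 applies. ∎

Table I summarizes the results.

**Table I.** Worst-case error under Assumption 1. The lower bounds use $M=0$.

| Class of systems | Upper bound | Lower bound |
|---|---|---|
| $\partial P\subset S$ | $h$ | |
| $\partial P\not\subset S$, rank $\ge n-1$ | $h^{1/2}$ | $h^{2/3}$, for every such system |
| generic, $n=2,3$ | $h^{2/3}$ | $h^{2/3}$, on an open set |
| generic, $n=4$ | $h^{4/7}$ | $h^{4/7}$, on an open set |
| generic, $n\ge5$ | $h^{1/2}$ | $h^{p/(2p-1)}$, on an open set |
| all systems, $n\ge3$ | $h^{1/2}$ | $h^{1/2}$, for the system in Section V-B |

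## V. Examples and Demonstrations

We give two examples with $M=0$ whose orders can be determined exactly.

### A. 2D vehicle with heading-dependent speed

The first example of [1] is a planar vehicle with unit speed and controlled heading. We let its speed depend on the heading:
$$
\varphi(a)=(1+\varepsilon\cos a)(\cos a,\sin a),\qquad a\in\mathbb R/2\pi\mathbb Z,\quad 0\le\varepsilon<1 .
$$
This curve is embedded, and its curvature has the sign of $1+3\varepsilon\cos a+2\varepsilon^2$. For $\varepsilon\le1/2$ it is convex, so $E(h)=O(h)$ by Theorem 1.

Now let $\varepsilon>1/2$. The first coordinate is minimal at exactly the two headings with $\cos a=-1/(2\varepsilon)$. The midpoint of the corresponding velocities lies in $\partial P\setminus S$, so Theorem 1 gives $E(h)\ge ch^{2/3}$.

To check Condition 2, write $u=(\cos\psi,\sin\psi)$. Then
$$
u\cdot\varphi(a)=\text{const}+\cos(a-\psi)+\tfrac\varepsilon2\cos(2a-\psi).
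$$
At a degenerate maximum, the first three derivatives vanish. The first and third force $\sin(a-\psi)=\sin(2a-\psi)=0$. The second then equals $\pm1\pm2\varepsilon\ne0$. Thus all maxima are quadratic.

A trigonometric polynomial of degree two has at most two local maxima. If both are global, then $d(\lambda_2-\lambda_1)=(\varphi(a_2)-\varphi(a_1))\cdot du$. This differential is nonzero on the unit circle, since the chord is nonzero and orthogonal to $u$. Theorem 3 now gives
$$
ch^{2/3}\le E(h)\le Ch^{2/3}\qquad\text{for }1/2<\varepsilon<1 .
$$

### B. Three-mode vehicle (hybrid system)

Let $A$ consist of three circles, with velocities
$$
(\cos a,\sin a,1),\qquad(\cos a,\sin a,-1),\qquad o+\tfrac12(\cos a,\sin a,0),
$$
where $o=(\tfrac12,0,0)$. Put $\varepsilon=1/(2\sqrt K)$. Choose a unit vector $b$ with third coordinate zero such that $b=o+(\tfrac12+\varepsilon)u$ for a unit vector $u$. Then $b\in P$, and
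$$
u\cdot b=\frac{1+\varepsilon+\varepsilon^2}{1+2\varepsilon}\ge1-\varepsilon .
$$

Use $b_k\equiv b$, and suppose $e_k=k\varepsilon u$ with $k<K$. The nearest point to $e_k+b$ on the third circle is $o+u/2$, at squared distance $(k+1)^2\varepsilon^2$. The squared distance to the other circles is at least $1+\max\{k-1,0\}^2\varepsilon^2$. This is larger, because $\varepsilon^2<1$ and $4k\varepsilon^2<1$. Hence $e_{k+1}=(k+1)\varepsilon u$.

By induction, $E(h)\ge hK\varepsilon=\tfrac12h^{1/2}$ for every $K$. The order in Lemma 1 is therefore exact for this fixed system, with a reference that depends on the grid. The example embeds in every $\mathbb R^n$ with $n\ge3$.

## VI. Conclusion and Future Work

Of the two rounding rules suggested in [1], the largest-weight rule can fail to converge, while the nearest-point rule has order at least $1/2$. Its first-order accuracy on polytopes does not extend to curved velocity sets. Under Assumption 1, the best worst-case order that holds generically is $2/3$ in dimensions two and three and $4/7$ in dimension four. It tends to $1/2$ as the dimension grows.

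Two questions remain open. First, for $n\ge5$ we only place the generic order between $1/2$ and $p/(2p-1)$. Second, Theorem 3 does not cover a time-dependent $\varphi$, or control sets with boundary such as those in the second and third examples of [1].

## Appendix

### A. Proof of Theorem 2

Let $\ell=p+3$, which is odd, and let $\mathbf i_1,\dots,\mathbf i_n$ be the standard basis. Write $A=(\mathbb R/2\pi\mathbb Z)\cup\{\mathrm I,\mathrm{II}\}$. Define
$$
\varphi_0(a)=\big(\sin a,\sin^2a,\dots,\sin^{n-2}a,\ 0,\ -(1-\cos a)^{p/2}\big),\qquad
\varphi_0(\mathrm I)=w_0:=\mathbf i_1+\ell\,\mathbf i_{n-1}.
$$
The value $\varphi_0(\mathrm{II})$ is chosen in Step 3. In Steps 1 and 2, $\varphi$ ranges over a small neighborhood of $\varphi_0$ on the circle and at $\mathrm I$. All constants there are uniform over this neighborhood and independent of $\varphi(\mathrm{II})$.

**Step 1 (The contact persists).** Consider the $p$ equations
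$$
u\cdot\varphi^{(j)}(\bar a)=0\quad(1\le j<p),\qquad u\cdot(\varphi(\mathrm I)-\varphi(\bar a))=0 .
$$
The unknowns are $u_1,\dots,u_{p-2},\bar a,u_{n-1}$. We set $u_n=1$ and set the remaining coordinate of $u$, if there is one, to zero. For $\varphi_0$, a solution is $(u,\bar a)=(\mathbf i_n,0)$. In the stated order of the unknowns, the Jacobian there is lower triangular with nonzero diagonal. The implicit function theorem gives a solution depending continuously on $\varphi$.

Translating $S$ and all $b_k$ by the same vector does not change (2). After such a translation and a shift of the angle, we may assume $\bar a=0$ and $\varphi(0)=0$. Put $w=\varphi(\mathrm I)$ and $q=\varphi(\mathrm{II})$.

The vectors $\varphi'(0),\varphi''(0),w$ are independent. Choose $\xi$, continuously in $\varphi$ and equal to $-\mathbf i_2/2$ at $\varphi_0$, such that
$$
\xi\cdot\varphi'(0)=0,\qquad\xi\cdot\varphi''(0)=-1,\qquad\xi\cdot w=0 .
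$$
Two further properties hold at $\varphi_0$ and hence uniformly nearby:
$$
w\cdot\varphi'(0)>\tfrac12,\qquad \operatorname{span}\{w,\varphi'(0),\dots,\varphi^{(p)}(0)\}=\mathbb R^n.\tag{11}
$$

Define $\theta(r):=r\xi+r^{p-1}u$. We have $u\cdot\varphi(a)\le-c|a|^p$ on $[-\pi,\pi]$. Near zero, we also have $\xi\cdot\varphi(a)\le-a^2/4$ and $-C|a|^{p-2}\le u\cdot\varphi''(a)\le0$. Therefore, for large $r$,
$$
\theta(r)\cdot w=0,\qquad\theta(r)\cdot\varphi(a)\le-ra^2/4\quad(|a|\le\pi).\tag{12}
$$
Moreover, for each fixed $C'$ and large $r$,
$$
-Cr\le\theta(r)\cdot\varphi''(a)\le-r/2\qquad(|a|\le C'/r).\tag{13}
$$

**Step 2 (One block of $\ell$ steps).** We claim that there are $\eta\in(0,1)$ and $\bar r,c_1,C_1>0$ with the following property. Suppose $r\ge\bar r$,
$$
\|e-\theta(r)\|\le\eta,\qquad\|b-w/\ell\|\le\eta/\ell,\tag{14}
$$
and
$$
\|q-w/2\|\le\eta,\qquad\theta(r)\cdot q\le-\Big(\frac18-\frac3{16\ell}\Big)\|w\|^2.\tag{15}
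$$
Run (2) for $\ell$ steps from $e$ with constant input $b$. Then the mean $\bar v$ of the selected points $v_1,\dots,v_\ell$ satisfies
$$
\|\bar v-w/\ell\|\le C_1/r,\qquad\{v:\|v-\bar v\|\le c_1r^{-p}\}\subset P.\tag{16}
$$

To prove this, write $\theta=\theta(r)$. Put $z_i=i/\ell$ for $i\le(\ell+1)/2$, and $z_i=i/\ell-1$ for larger $i\le\ell$. These numbers are $1/\ell$-separated and satisfy $|z_i-\tfrac12|\ge1/(2\ell)$. Only $z_{(\ell+1)/2}$ exceeds $1/2$.

We show by induction that $v_i=w$ when $z_i>1/2$, and that otherwise $v_i=\varphi(a_i)$ lies on the circle with $|a_i|\le C/r$. By the induction hypothesis, the point to be rounded at step $i$ is
$$
y_i=e+ib-\sum_{j<i}v_j=\theta+z_iw+O(\eta+1/r).
$$
For small $\eta$ and large $\bar r$, this gives $\|y_i-\theta\|\le\|w\|+1$. The selected point maximizes the score $y_i\cdot v-\|v\|^2/2$. There are three kinds of candidates.

- On the circle, (12) bounds the score by $-ra^2/4+C|a|$, and the score at $a=0$ is zero. So the best point has $|a|\le C/r$ and score in $[0,C/r]$. It is unique by (13).
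- The score of $w$ is $(z_i-\tfrac12)\|w\|^2+O(\eta+1/r)$.
- By (15), the score of $q$ is at most
$$
\Big(\frac{z_i-1/2}{2}+\frac3{16\ell}\Big)\|w\|^2+O(\eta+1/r)
\le\Big(\max\{z_i-\tfrac12,0\}-\frac1{16\ell}\Big)\|w\|^2+O(\eta+1/r).
$$

For small $\eta$ and large $\bar r$, the point $q$ is never selected, and $w$ is selected exactly when $z_i>1/2$. This completes the induction and proves the first part of (16).

For the selected points on the circle, (4) gives
$$
\theta\cdot\varphi'(a_i)=-z_i\,w\cdot\varphi'(0)+O(\eta+1/r).
$$
By (11), these values are separated by a positive constant when $\eta$ is small and $\bar r$ is large. By (13), the $p+2$ parameters $a_i$ are therefore $c/r$-separated.

Fix a unit vector $\nu$, and let $\Omega=\max_{i,j}\nu\cdot(v_i-v_j)$. For $1\le j\le p$, take the divided difference of $\nu\cdot\varphi$ at $j+1$ of the parameters. Its absolute value is at most $C\Omega r^j$, and it equals $\nu\cdot\varphi^{(j)}(0)/j!+O(1/r)$. Also $|\nu\cdot w|\le\Omega+C/r$. The spanning property in (11) now gives
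$$
c\le C\Omega r^p+C/r,
$$
so $\Omega\ge cr^{-p}$ for large $r$. Since $\max_i\nu\cdot(v_i-\bar v)\ge\Omega/\ell$ and $\nu$ is arbitrary, the second part of (16) follows.

**Step 3 (Reaching the first block).** Let $r_0\ge\max\{\bar r,1\}$, and let $\theta_0$ be the vector $\theta(r_0)$ for $\varphi_0$. Define
$$
\zeta:=\Big(\frac18-\frac1{8\ell}\Big)\frac{\|w_0\|^2}{\|\theta_0\|^2}\,\theta_0,\qquad
\varphi_0(\mathrm{II})=q_0:=\frac{w_0}2-\zeta .
$$
Fix $r_0$ so large that $\|\zeta\|<\eta/2$ and
$$
C_1/r_0+c_1r_0^{-p}\le\eta/(2\ell).\tag{17}
$$

Use the input $w_0/2$ for the system $\varphi_0$, and suppose the current error is $\tau\theta_0$ with $0\le\tau\le1$. The score of $w_0$ is zero. The score of a point on the circle is at most $(\sin a-\sin^2a)/2\le1/8$. The score of $q_0$ is at least
$$
\frac{\|w_0\|^2}{8\ell}-\frac{\|\zeta\|^2}2>\frac{\ell-1}{8}>\frac18 .
$$
Thus $q_0$ is selected and the error increases by $\zeta$. After $k_0=\lfloor\|\theta_0\|/\|\zeta\|\rfloor$ steps from $e_0=0$, we have $\|e_{k_0}-\theta_0\|<\eta/2$.

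These are finitely many strict inequalities. They persist for every $\varphi$ sufficiently close to $\varphi_0$ on all of $A$, with input $w/2$. For such $\varphi$,
$$
\|e_{k_0}-\theta(r_0)\|<\eta/2.\tag{18}
$$
At $\varphi_0$, both inequalities in (15) are strict for $r=r_0$, and $\xi\cdot q<0$ and $u\cdot q<0$. These properties also persist. Then $\theta(r)\cdot q$ decreases in $r$, so (15) holds for all $r\ge r_0$. This neighborhood of $\varphi_0$ is the open set in the theorem.

**Step 4 (Iteration).** Define $r_{j+1}=r_j+c_2r_j^{2-2p}$. Since $\|\theta'(r)\|\le Cr^{p-2}$, a small $c_2>0$ ensures
$$
\|\theta(r_{j+1})-\theta(r_j)\|\le c_1r_j^{-p}.
$$
Divide the steps after $k_0$ into blocks of length $\ell$. Let $e^j$ be the error at the start of block $j$, and let $\bar v^j$ be the mean point selected in that block. Use the constant input $b^j$ in block $j$, where
$$
b^0=\frac w\ell,\qquad b^{j+1}=\bar v^j+\frac{\theta(r_{j+1})-\theta(r_j)}\ell .
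$$
Block $0$ satisfies (14), and $b^0\in P$.

Suppose block $j$ satisfies (14) with $r=r_j$. Then (16) and (17) give $b^{j+1}\in P$ and $\|b^{j+1}-w/\ell\|\le\eta/(2\ell)$. Since $e^{j+1}=e^j+\ell(b^j-\bar v^j)$, the vector $e^j+\ell b^j-\theta(r_j)$ does not depend on $j$. With (18), this yields
$$
\|e^{j+1}-\theta(r_{j+1})\|\le\|e^0-\theta(r_0)\|+\|w-\ell b^{j+1}\|\le\eta .
$$
Hence every block satisfies (14), and all inputs lie in $P$.

By convexity, $r_{j+1}^{2p-1}\ge r_j^{2p-1}+(2p-1)c_2$. Thus, for large $j$,
$$
\|e^j\|\ge cr_j^{p-1}\ge cj^{(p-1)/(2p-1)}.
$$
Within a block the error changes by at most $\ell\operatorname{diam}P$. Therefore $\|e_K\|\ge cK^{(p-1)/(2p-1)}$ for all large $K$. Multiplying by $h$ proves the theorem. ∎

### B. Proof of Lemma 2

We use two standard results.

- **Parametric transversality [13].** If a smooth finite-dimensional family of maps is jointly a submersion, then almost every member is transverse to a given submanifold.
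- **Splitting lemma and versality of the cusp [14].** Consider a smooth family of functions with parameter $u$. Suppose that, at $u_0$ and in suitable local coordinates, it equals a constant plus $-\|z\|^2$ or $-y^4-\|z\|^2$. Then it has the form (6) or (7), respectively, in coordinates depending smoothly on $u$.

For $m\le n+1$, consider the map that sends $m$ distinct points $a_1,\dots,a_m$ and a unit vector $u$ to the $5$-jets of $u\cdot\varphi$ at these points. Embed $A$ in a Euclidean space, and perturb $\varphi$ by polynomial maps of a sufficiently high fixed degree. Since $u\ne0$, Hermite interpolation shows that the resulting family is a submersion. Transversality on compact pieces is an open condition. Hence, for generic $\varphi$, these maps are transverse to any prescribed finite list of submanifolds.

Let $d_i$ be the dimension of $A$ at $a_i$. A local maximum at $a_1$ that is neither quadratic nor quartic falls into one of two cases.

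- The Hessian has corank one, and the reduced function of one variable has zero terms of degrees $3$, $4$ and $5$. Such jets have codimension $d_1+4$.
- The Hessian has corank at least two, and the cubic term vanishes on its kernel. Such jets form a finite union of submanifolds of codimension at least $d_1+7$.

For $n\le4$, both codimensions exceed the source dimension $d_1+n-1$. So neither case occurs for generic $\varphi$.

The jets of $m$ local maxima with equal values, of which $m_4$ are quartic and the rest quadratic, have codimension $\sum_id_i+m-1+2m_4$. Transversality gives (8). In particular, there cannot be $n+1$ global maximizers.

The normal forms (6) and (7) now apply. In their coordinates, the linearized equations defining this set of jets reduce to
$$
dz_i=0,\qquad dy_i=0,\qquad d\mu_i=d\nu_i=0,\qquad d(\lambda_i-\lambda_1)=0 .
$$
Transversality says that these equations are independent, which proves Condition 1. If $n\le3$ and $m_4\ge1$, then (8) forces $m=1$, which proves Condition 2. ∎

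### C. Proof of Lemma 3

Constants in this proof may depend on $D$. Put
$$
R=\|\theta\|,\qquad u=\theta/R,\qquad\Delta=\Delta(\theta),\qquad F(a')=\sigma(u)-u\cdot\varphi(a').
$$
The first alternative of the lemma is the bound $RF(a)\le CR^{-\gamma}$.

Cover the unit sphere by finitely many small neighborhoods, each compactly contained in a neighborhood from Condition 1. We can then work with chart domains $A_1,\dots,A_m$ that have the following properties, with uniform constants.

- The coordinates are bounded and bi-Lipschitz, and their ranges contain all maximizers of the polynomials (6) and (7).
- The sets $A_i$ are at mutual distance at least $c_0$, and $F\ge c_0$ outside their union.
- Any change of size $\tau\le c_0$ in the values $(\lambda_i-\lambda_1,\mu_i,\nu_i)$ is realized by a unit vector $u'$ with $\|u'-u\|\le C\tau$. The first two properties also hold at $u'$.

The last property follows from the independence of the differentials.

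Let $a_*$ be any global maximizer of $u\cdot\varphi$, and let $\delta$ be its distance from $a$. By (3) and $\|e-\theta\|\le D\Delta$,
$$
RF(a)=\theta\cdot(\varphi(a_*)-\varphi(a))\le C\delta(\delta+\Delta)\le C\delta.\tag{19}
$$
For large $R$, it follows that $a\in A_i$ for some $i$. Set $g=\min_{A_i}F$, so that $g\le C/R$.

**Case 1: $g>0$.** Raise $\lambda_i$ by $g$ relative to all other $\lambda_j$, keeping every $\mu_j$ and $\nu_j$ fixed. Let $u'$ realize this change, and put $\theta'=Ru'$. Then $\|\theta'-\theta\|\le C$. All previous contributions to $N$ remain, and $A_i$ now contributes as well. Hence $N(\theta')>N(\theta)$ and $\Delta(\theta')\ge c_0$. The second alternative holds.

**Case 2: $g=0$ and the chart is (6).** Take $a_*\in A_i$. Then $F(a)\ge c\delta^2$. By (19), $\delta\le C/R$, and so $RF(a)\le C/R$. The first alternative holds.

**Case 3: $g=0$ and the chart is (7).** Let $a$ have coordinates $(y,z)$. Among the global minimizers of the polynomial $t^4+\mu_it^2+\nu_it$, choose $y_*$ nearest to $y$. Let $a_*$ have coordinates $(y_*,0)$, and put $\kappa=\mu_i+2y_*^2$. Stationarity at $y_*$ gives
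$$
\nu_i=-2\kappa y_*,\qquad F(a)=(y-y_*)^2\big((y+y_*)^2+\kappa\big)+\|z\|^2.\tag{20}
$$
Global minimality gives $\kappa\ge0$. Also, $\delta^2$ is comparable to $(y-y_*)^2+\|z\|^2$.

*Case 3a: $\max\{|y+y_*|,\sqrt\kappa,\|z\|\}\ge|y_*|$.* We first show that
$$
F(a)\ge c\,\delta^2(\delta+|y_*|)^2.\tag{21}
$$
If $|y+y_*|\ge|y_*|$ or $\sqrt\kappa\ge|y_*|$, then
$$
(y-y_*)^2+y_*^2\le10\big((y+y_*)^2+\kappa\big).
$$
Thus (21) follows from (20) and the boundedness of the coordinates. Otherwise $|y-y_*|\le3|y_*|\le3\|z\|$. Then $F(a)\ge\|z\|^2\ge c\delta^2$, and (21) holds again.

By (19) and (21), $R\delta^4\le C\delta$. Therefore $RF(a)\le C\delta\le CR^{-1/3}$.

If Condition 2 holds, then $m=1$. All global maximizers are then among $(\pm y_*,0)$, so $\Delta\le C|y_*|$. With $X=\delta(\delta+|y_*|)$, inequalities (19) and (21) give
$$
cRX^2\le RF(a)\le CX .
$$
Hence $X\le C/R$ and $RF(a)\le C/R$. The first alternative holds for either value of $\gamma$.

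*Case 3b: $\max\{|y+y_*|,\sqrt\kappa,\|z\|\}<|y_*|$.* Here $y_*\ne0$ and $|y_*|<|y-y_*|<3|y_*|$, so $\delta\le C|y_*|$. The point $-y_*$ is nearer to $y$ than $y_*$ is, so it is not a global minimizer. Thus $\kappa>0$, and $A_i$ contributes exactly $1$ to $N(\theta)$. Moreover, $\mu_i=\kappa-2y_*^2<-y_*^2$.

By (20), $F(a)\ge\kappa y_*^2$. Combining this with (19) gives
$$
R|\nu_i|=2R\kappa|y_*|\le C(|y_*|+\Delta).
$$
Change $\nu_i$ to zero, keeping all $\mu_j$ and the other $\nu_j$ fixed. Also change $\lambda_i$ by $O(|\nu_i|)$ relative to the other $\lambda_j$, so that the differences between the maxima of the charts stay the same. For large $R$, this change is realized by some $u'$. The vector $\theta'=Ru'$ satisfies
$$
\|\theta'-e\|\le C(|y_*|+\Delta).
$$

The chart $A_i$ now contains two global maximizers, at $(\pm\sqrt{-\mu_i/2},0)$. Hence $N(\theta')=N(\theta)+1$ and $\Delta(\theta')\ge c|y_*|>0$. If $\Delta>0$, another chart contains a global maximizer both before and after the change, so $\Delta(\theta')\ge c_0$. In either event, $|y_*|+\Delta\le C\Delta(\theta')$, and the second alternative holds.

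Taking $D'$ larger than all the constants and all the thresholds for $R$ completes the proof. ∎

## References

[1] D. Lee and C. J. Tomlin, "A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems," arXiv:2106.13440, 2021.

[2] G. Grammel, "Towards fully discretized differential inclusions," *Set-Valued Analysis*, vol. 11, pp. 1–8, 2003.

[3] M. Sandberg, "Convergence of the forward Euler method for nonconvex differential inclusions," *SIAM Journal on Numerical Analysis*, vol. 47, pp. 308–320, 2008.

[4] M. Sandberg, "The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one," arXiv:0901.4811, 2009.

[5] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Mathematical Programming*, vol. 133, pp. 1–23, 2012.

[6] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," *Ergodic Theory and Dynamical Systems*, vol. 25, pp. 321–352, 2005.

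[7] C. Tresser, "Bounding the errors for convex dynamics on one or more polytopes," *Chaos*, vol. 17, 2007.

[8] A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, "Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets," arXiv:1612.07287, 2016.

[9] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proceedings of the American Mathematical Society*, vol. 26, pp. 229–235, 1970.

[10] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, pp. 930–945, 1993.

[11] V. M. Zakalyukin, "Singularities of convex hulls of smooth manifolds," *Functional Analysis and Its Applications*, vol. 11, 1977.

[12] L. N. Bryzgalova, "Singularities of the maximum of a parametrically dependent function," *Functional Analysis and Its Applications*, vol. 11, 1977.

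[13] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[14] Th. Bröcker and L. Lander, *Differentiable Germs and Catastrophes*. Cambridge University Press, 1975.
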